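# A Quadratic Acquisition Threshold for Fee-Independent Learning-to-Defer with Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to route inputs to experts and advice sources is to learn one score per action and add the fees at deployment. We determine how many paid source observations this design needs to compete with a class of policies when the fees are unknown during training. With $K$ sources and $K$ benchmark policies, its minimax regret obeys a zero–one law. For a budget of $K^a$ observations, the regret tends to one if $a<2$ and to zero if $a>2$, although $O(K\log K)$ observations suffice when the fees are known. Below the threshold, a benchmark policy can have nearly zero cost while the learned model pays at least one on nearly every input. This holds for every training objective and every adaptive acquisition rule. More generally, with $J$ experts, $M$ policies, and squared error $\sigma^2$ around a reference prediction, regret $\varepsilon$ costs
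$$\sigma^2\min\{K,M\}\,(J+K+\log M)/\varepsilon^2$$
observations, up to logarithmic factors and a factor $K^{o(1)}$. Finally, we remove the term $J+K$ by keeping a single fee-independent score and decoding it with learned shadow fees.

## 1 Introduction

A deployed router often outlives the prices for which it was built. Retrieval providers change their rates, models become cheaper, and sources go offline. A common response is to keep prices out of training. The system learns a score for each action, adds the current fees, and selects the smallest sum. One model then serves every price list. This is especially attractive when the training observations must themselves be purchased.

Montreuil et al. (2026) use this design for *learning-to-defer with advice*, where a policy selects both an expert and a paid source for that expert. Their reference-conditional method uses fees only in the decoder and can be trained from one source per record. They prove that vanishing surrogate excess gives the Bayes decision at every fee, and they compare methods experimentally across fees and acquisition budgets. This leaves a finite-budget question. How many observations must be bought before a fee-independent model matches what one could obtain by selecting a policy for the actual fees?

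We show that the answer can be quadratic in the number of sources, whereas policy selection needs a nearly linear number. The cause is adverse selection. To evaluate a policy, it is enough to know how often its sources fail. A decoder that responds to individual prices can be drawn toward those failures, so it must also know where they occur. One price list can expose only about $K$ unknown outcomes in our construction. Different lists expose different outcomes, and together they force the learner to inspect a table with $K^{2-o(1)}$ entries.

The extra cost comes from inserting the *posted* fees into the decoder. We give a training rule whose single score function matches the known-fee budget, up to a logarithm, when the decoder uses learned *shadow* fees. The system still pays the posted fees.

**Contributions.** **(i)** We prove a zero–one law for posted-fee decoding, with a quadratic acquisition threshold. **(ii)** We give nearly matching upper and lower bounds in the numbers of experts, sources, and policies, the accuracy, and the quality of the reference. **(iii)** We show that shadow fees remove the additional cost. Both algorithms acquire at most one source per record, while the lower bounds allow arbitrary adaptive acquisition.

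## 2 Related Work

Learning-to-defer routes inputs to external experts (Madras et al., 2018; Mozannar and Sontag, 2020). Ni et al. (2019) identify the ability to change a rejection cost without retraining as an advantage of probability estimation. DeSalvo et al. (2025) study the cost of querying experts during training. For fixed fees, limited advice is close to contextual bandit policy selection (Auer et al., 2002; Erez et al., 2026). Our known-fee lower bound is the standard bandit argument, repeated over inputs as in Seldin and Lugosi (2016).

A predictor that serves many losses is an *omnipredictor* (Gopalan et al., 2022). With binary labels, omniprediction costs about as much as minimizing one loss (Okoroafor et al., 2025). With many labels and large loss families, the rates are exponential in the number of labels (Hu et al., 2026; arXiv:2612.32399). These results assume fully observed outcomes. The closest setting to ours is that of Kim and Perdomo (2023), who observe the outcome of one random action per record. Their sample bound is polynomial in the number of actions, the inverse accuracy, and the logarithms of the numbers of policies and losses. We determine the rate for additive fees. To our knowledge, neither the quadratic lower bound nor the zero–one law was known.

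Our algorithm builds on loss indistinguishability (Gopalan et al., 2023), multiobjective online prediction (Lee et al., 2022; Noarov et al., 2025), smoothed responses (Roth and Shi, 2024), and doubly robust estimation (Dudík et al., 2011). Adjusting a plug-in decoder after training is familiar from complex and constrained objectives (Narasimhan et al., 2015; Hu et al., 2023). Here we show that such an adjustment can save a factor $K^{1-o(1)}$ in observations. Our lower bounds use the nearly complete Ruzsa–Szemerédi graphs of Alon et al. (2012).

## 3 Preliminaries

We use the protocol of Montreuil et al. (2026). There are $J\ge1$ fixed experts and $K\ge2$ paid sources, and $k=0$ denotes no advice. An action is a pair in $\Pi=[J]\times\{0,\dots,K\}$, and $N=|\Pi|$. A record has an input $X$ and a task-loss vector $D\in[0,1]^\Pi$.

**Fees and regret.** A fee vector has entries $f_{j,k}=\beta_j+\gamma_k$. Here $\gamma_0=0$, and the other $J+K$ *fee coordinates* lie in $[0,1]$. Let $\mathcal F$ be the set of these vectors. Fix a benchmark class $\mathcal H$ of at most $M$ policies $\pi:\mathcal X\to\Pi$, where $M\ge2$. Define
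$$
\mathcal E_f(\pi)=\mathbb E[D_{\pi(X)}+f_{\pi(X)}],\qquad
\operatorname{Reg}_f(\pi)=\mathcal E_f(\pi)-\min_{\pi'\in\mathcal H}\mathcal E_f(\pi').
$$
Write $W=\min\{K,M\}$. The benchmark uses at most $W$ paid sources at any one input.

**Training observations.** The learner may draw any finite number of independent records. The input, label, and no-advice losses are free. Acquiring source $k$ on a record reveals its contents and the losses $(D_{j,k})_{j\in[J]}$. Each acquisition may depend on everything seen so far. The learner has *budget* $Q$ if its expected number of acquisitions is at most $Q$ under every distribution considered.

**Reference predictions.** The learner is given a function $m\in[0,1]^\Pi$ of the free part of a record, with $m_{j,0}=D_{j,0}$ and
$$
\mathbb E[(D_i-m_i)^2\mid X]\le\sigma^2\le\tfrac14\qquad(i\in\Pi).\tag{1}
$$
For example, $m_i$ may be a previously fitted conditional head, evaluated at the reference expert's observed outcome. Taking $m_i=1/2$ for paid actions always satisfies (1) with $\sigma=1/2$. We make no other assumption on the distribution.

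## 4 Fee-Independent Learning

### 4.1 Decoders and Acquisition Cost

For a score function $v:\mathcal X\to\mathbb R^\Pi$, let
$$
\pi_{v,f}(x)=\operatorname*{arg\,min}_{i\in\Pi}\{v_i(x)+f_i\},\tag{2}
$$
with ties broken by a fixed order.

**Definition 1 (Posted and shadow fees).** Neither of the following learners sees $f$ during training. A *posted-fee learner* returns $v$ and deploys $\pi_{v,f}$. A *shadow-fee learner* returns $v$ and a map $\phi:\mathcal F\to\mathcal F$, and deploys $\pi_{v,\phi(f)}$. A learner is *$\varepsilon$-accurate* if its deployed policy has $\mathbb E\operatorname{Reg}_f\le\varepsilon$ for every $f\in\mathcal F$ and every distribution satisfying (1).

Let $Q_{\rm post}(\varepsilon)$ and $Q_{\rm shadow}(\varepsilon)$ be the infima of the budgets at which such learners exist for every choice of experts, $\mathcal H$, and $m$. They depend on $J,K,M,\sigma$.

The scores are unrestricted and need not estimate losses. They may also be random, so the definition covers softmax decoding and random selection from an ensemble. Reference-conditional classification with a single checkpoint is a posted-fee learner. The score $v=0$ always selects the cheapest action and has regret at most one without using any data.

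### 4.2 Limitations of Posted-Fee Decoding

Suppose that each of $1{,}000$ policies errs on a random $1\%$ of inputs, and each policy uses a separate source on each input. A model predicts the correct average error $0.01$ for all these choices. Now give a small discount to every source that causes an error. On a typical input, about ten wrong choices become cheaper than all correct ones, and (2) selects one of them. Each benchmark policy still errs only $1\%$ of the time.

This example has only as many unknown outcomes as sources. It also does not cover a model that distorts its scores to resist discounts. The following theorem removes both restrictions.

**Theorem 1 (Failure below the threshold).** *Let $\sigma=1/2$. For all $\eta,\zeta\in(0,1)$, there are $c>0$ and $W_0$ with the following property. If $W\ge W_0$, there is a class of at most $M$ policies such that, for every posted-fee learner with budget*
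$$Q\le c\,W\,(J+K^{1-\zeta}),$$
*some distribution with $0$–$1$ task losses and some fixed $f\in\mathcal F$ satisfy*
$$
\min_{\pi\in\mathcal H}\mathcal E_f(\pi)\le\eta,\qquad
\Pr\bigl(D_{\pi_{v,f}(X)}+f_{\pi_{v,f}(X)}\ge1\bigr)\ge1-\eta .
$$
*The probability is over training and a new record.*

The proof is in Appendix B. An induced-matching decomposition lets $K$ sources carry $K^{2-o(1)}$ unknown outcomes. We then construct a decreasing sequence of random fee vectors. Apart from rare exceptions, a correct choice at one fee vector forces the minimum in (2) to drop at the next. The total drop is bounded, so correct choices are rare.

The fee vector does not depend on the realized training run. The conclusion also persists if the learner keeps any fixed number of checkpoints and an oracle selects the best one after seeing the fees.

The next result gives the dependence on accuracy and on the reference.

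**Theorem 2 (Acquisition lower bounds).** *Let $0<\varepsilon\le\sigma^2/48$.*

*(a) There is a class for which expected regret $\varepsilon$ requires budget at least*
$$c\,\frac{\sigma^2W}{\varepsilon^2}\,\frac{\log M}{\log W},$$
*even if the learner knows $f$ and may return any policy. Here $c>0$ is universal.*

*(b) For every $\zeta\in(0,1)$, there is $c_\zeta>0$ such that*
$$
Q_{\rm post}(\varepsilon)\ge c_\zeta\,\frac{\sigma^2W}{\varepsilon^2}\Bigl(J+K^{1-\zeta}+\frac{\log M}{\log W}\Bigr).
$$

The proof is in Appendix C. Part (b) applies even to two benchmark policies. Choosing between them takes $O(\sigma^2/\varepsilon^2)$ observations, but matching them with posted fees takes a number that grows with $J+K$.

### 4.3 Learning from Limited Advice

#### 4.3.1 Fitting the scores

The training rule fits scores that imitate a weighted collection of benchmark policies. Paid observations are used only to update the weights.

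Let $\Pi_x=\{\pi(x):\pi\in\mathcal H\}$ and $\tau=\varepsilon/(4\log N)$. Let $q_x(z)$ be the distribution on $\Pi_x$ with probabilities proportional to $e^{-z_i/\tau}$, and let $\mathbf e_i$ be a coordinate vector. Inner products at input $x$ are taken over $\Pi_x$.

The algorithm uses a finite set $\Omega$ of *tests*. Test $\omega$ has a policy $\pi_\omega\in\mathcal H$ and a fee vector $f_{t,\omega}$ determined before round $t$.

**Algorithm 1.** Fix a number of rounds $T$, an acquisition probability $\rho$, and a step size $\alpha$. For $t=1,\dots,T$:

1. Set $w_t(\omega)\propto\exp\bigl(\alpha\sum_{s<t}\widehat G_s(\omega)\bigr)$. Define $v_t(x)$ as the minimum-norm solution of the concave program
$$
\max_{v\in[0,1]^{\Pi_x}}\ \sum_{\omega}w_t(\omega)\log\,[q_x(v+f_{t,\omega})]_{\pi_\omega(x)}.\tag{3}
$$
Put $g_{t,\omega}(x)=q_x(v_t(x)+f_{t,\omega})-\mathbf e_{\pi_\omega(x)}$.

2. Draw a record with input $X_t$. With probability $\rho$, acquire one source uniformly from the paid sources occurring in $\Pi_{X_t}$, if there are any. For each such source, let $I_k$ indicate acquisition and let $\rho_k\ge\rho/W$ be its probability. Set
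$$
\widehat D_{t,j,k}=m_{j,k}+\frac{I_k}{\rho_k}(D_{j,k}-m_{j,k}),\qquad \widehat D_{t,j,0}=D_{j,0}.
$$

3. Set $\widehat G_t(\omega)=\langle g_{t,\omega}(X_t),\widehat D_t-v_t(X_t)\rangle$.

Finally, draw $t$ uniformly from $[T]$ and draw independent standard Gumbel variables $(\Gamma_i)_{i\in\Pi}$. Return $v_i(x)=v_{t,i}(x)-\tau\Gamma_i$ for $i\in\Pi_x$. Give every other action the score $4+\tau\max_i|\Gamma_i|$, so that it is never selected.

#### 4.3.2 Guarantees with posted fees

For posted fees, the tests pair each benchmark policy with each point of a fee grid.

**Theorem 3 (Acquisition upper bound).** *There is a universal $C$ such that, for $0<\varepsilon\le\sigma^2$,*
$$
Q_{\rm post}(\varepsilon)\le C\,\frac{\sigma^2W}{\varepsilon^2}\Bigl((J+K)\log\frac{\log N}{\varepsilon}+\log M\Bigr).
$$
*If the fees are restricted to a known line segment, $J+K$ can be replaced by one.*

The proof is in Appendix D. Together with Theorem 2, this determines the acquisition cost up to logarithms and a factor $K^{o(1)}$. When $J\ge K$, only logarithms remain. In particular, adaptive acquisition and full records cannot substantially improve on one source per record in the worst case.

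The last statement covers a sweep over one fee multiplier, as in the experiments of Montreuil et al. (2026). Such a sweep costs only a logarithmic overhead. The quadratic cost arises when prices move separately.

#### 4.3.3 Guarantees with shadow fees

For shadow fees, there is one test per policy. Its fee vector is learned from the free inputs. After round $t$, we apply a projected gradient ascent step for the linear function
$$f\mapsto\langle g_{t,\pi}(X_t),f\rangle\tag{4}$$
to the $J+K$ coordinates of $f_{t,\pi}$. This raises the shadow fee of an expert or source when the decoder uses it more than $\pi$ does.

At deployment, stored loss estimates and usage frequencies identify a good policy $\widehat\pi(f)$. The decoder uses $\phi(f)=f_{t,\widehat\pi(f)}$, where $t$ is the round returned by Algorithm 1.

**Theorem 4 (Shadow fees remove the additional cost).** *There is a universal $C$ such that, for $0<\varepsilon\le\sigma^2$,*
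$$
Q_{\rm shadow}(\varepsilon)\le C\,\frac{\sigma^2W\log M}{\varepsilon^2}.
$$
*The learner uses $O((J+K+W\log M)/\varepsilon^2)$ records.*

The proof is in Appendix D. By Theorem 2(a), this budget is within a factor $O(\log W)$ of what is needed with known fees, for $\varepsilon\le\sigma^2/48$. A price change alters only $J+K$ offsets, which do not depend on the input.

**Corollary 5 (Zero–one law).** *Fix $J$, and let $M=K$, $\sigma=1/2$, and $Q=K^a$. As $K\to\infty$, the minimax expected regret of posted-fee learners tends to $1$ if $a<2$ and to $0$ if $a>2$. For shadow-fee learners, it tends to $0$ whenever $a>1$.*

For $a<2$, apply Theorem 1 with $\zeta<2-a$. It gives regret at least $1-2\eta$ for every fixed $\eta$ and all large $K$. The other two claims follow from Theorems 3 and 4.

## 5 Conclusion

Adding posted fees to fee-independent scores has an acquisition cost that population consistency does not reveal. Below a quadratic threshold, its worst-case regret is asymptotically that of ignoring the data. Shadow fees restore a nearly linear budget with a single score function.

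These are minimax statements. The hard classes are specially constructed, and the constants in Theorem 1 deteriorate quickly as $\eta$ and $\zeta$ decrease. The theorem therefore makes no claim about performance with a few sources or a well-specified loss model. The fee grid in Theorem 3 is exponential in $J+K$, whereas the shadow-fee algorithm uses only $M$ tests. The logarithmic and $K^{o(1)}$ gaps remain open.

# Appendix

Appendix A builds the policy classes used in the lower bounds. Appendices B and C prove Theorems 1 and 2. Appendix D analyzes Algorithm 1.

## A Layouts of Unknown Outcomes

### A.1 Reusing sources through induced matchings

The next lemma is a bipartite form of a construction of Alon et al. (2012). We include a proof for completeness.

**Lemma A.1.** *Fix $\theta,\zeta\in(0,1)$. For all sufficiently large $K$, there are $n\ge K^{1-\zeta/2}$, a set $G\subseteq[n]^2$ with $|G|\ge(1-\theta)n^2$, and a coloring of $G$ with at most $K$ colors, such that distinct elements $(u,y),(u',y')$ of the same color satisfy $(u,y')\notin G$.*

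*Proof.* Fix an integer $b$ with $\log b/\log(3b)>1-\zeta/2$. Let $d$ be the largest integer with $(3b)^d\le K$, and identify $[n]$ with $[b]^d$. For large $K$,
$$n\ge K^{\log b/\log(3b)}/b\ge K^{1-\zeta/2}.$$
For independent uniform $u,y$, the variable $\|u-y\|_2^2$ has some mean $\nu$ and variance at most $db^4$. Put $s=b^2\sqrt{d/\theta}$ and
$$G=\bigl\{(u,y):\bigl|\|u-y\|_2^2-\nu\bigr|\le s\bigr\}.$$
Chebyshev's inequality gives $|G|\ge(1-\theta)n^2$.

Use a separate palette for each of the at most $(2b)^d$ values of $u+y$. Two distinct elements of $G$ with $u+y=u'+y'$ *conflict* if $(u,y')\in G$. This relation is symmetric because $u-y'=u'-y$. For conflicting elements, the parallelogram identity gives
$$
\|u-u'\|_2^2=\tfrac12\|u-y\|_2^2+\tfrac12\|u'-y'\|_2^2-\|u-y'\|_2^2\le2s .
$$
An integer vector with squared norm at most $2s$ has $\ell_1$ norm at most $2s$. There are at most $(2d+1)^{2s}$ such vectors, including zero. Greedy coloring therefore avoids all conflicts with at most $(2d+1)^{2s}$ colors per palette. Since $s=O(\sqrt d)$, the total is at most $(3b)^d\le K$ for large $K$. ∎

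### A.2 Two layouts

A *layout* has rows $u\in[n]$, columns $y\in[R]$, and a set of *cells* $G\subseteq[n]\times[R]$. Positions outside $G$ are *missing*. Each cell has a paid action $a(u,y)$ and a *handle*, which is one of that action's two fee coordinates.

The input is a uniform row. Column $y$ defines a policy $\pi_y$, with $\pi_y(u)=a(u,y)$ on cells and $\pi_y(u)=(1,0)$ on missing positions. The benchmark consists of these policies and $\pi_0\equiv(1,0)$. We take $R\le W-1$, so it has at most $M$ members.

**Source layout.** Apply Lemma A.1 and keep the $R=\min\{n,W-1\}$ columns with the fewest missing positions. At most a fraction $\theta$ of the retained positions is missing. A cell of color $k$ has action $(1,k)$ and handle $\gamma_k$. Since $W\le K$, we have $R\ge K^{-\zeta/2}W/2$, and hence
$$nR\ge\tfrac12WK^{1-\zeta}.\tag{5}$$

**Expert layout.** Fix an integer $B$ with $1\le B<J$. Take $n=\lfloor(J-1)/B\rfloor$, $R=W-1$, and no missing positions. Cell $(u,y)$ has action $(j,y)$, where $j=1+u+n(y\bmod B)$, and handle $\beta_j$. Here
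$$nR\ge WJ/(8B).\tag{6}$$

Both layouts have the following properties.

- **(L1)** Cells in one column have distinct handles. No action involves two handles, and $(1,0)$ involves none.
- **(L2)** If $(u,y),(u,y')\in G$ and $y\ne y'$, then no cell of column $y$ uses the source of $(u,y')$.
- **(L3)** In the same situation, no cell of column $y$ has the handle of $(u,y')$, except in the expert layout when $y\equiv y'\pmod B$.

For the expert layout, these are immediate. In the source layout, Lemma A.1 forbids equal colors within a column, which gives (L1). If $(u,y')$ and $(u',y)$ had the same color, the lemma would give $(u,y)\notin G$. This proves (L2) and (L3).

By (L2), cells in one row have distinct sources. Each acquisition therefore concerns at most one cell.

### A.3 Realizing the losses

Each distribution below can be realized with fixed experts. Take label zero and absolute loss. Let source $k$ contain $(D_{j,k})_j$, and let expert $j$ output its $j$th entry. Without advice, each expert outputs a prescribed constant. A source then reveals exactly its block of losses, and the free observations reveal nothing about the unknown parameters. We write $\mathcal T$ for the training transcript, including the learner's randomness.

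## B Proof of Theorem 1

We prove the theorem with $11\eta$ in place of $\eta$, which suffices. The reference prediction is $1/2$ on paid actions.

**Parameters.** Set
$$L=\lceil\eta^{-2}\rceil,\qquad r=\eta^{-(L+1)},\qquad\theta=\eta/r,\qquad B=\lceil r^2/\eta\rceil.$$
Choose $W_0$ so large that Lemma A.1 applies and $R\ge r$ in both layouts. Use the available layout with the larger value of $nR$. If the expert layout is unavailable, then $J\le B$. Thus (5) and (6) allow us to choose $c=c(\eta,\zeta)>0$ so that the budget satisfies $Q\le\theta nR$.

**A random problem.** Give each cell an independent bit $\xi_{u,y}\sim\operatorname{Ber}(\eta)$. On input $u$, action $a(u,y)$ has deterministic loss $\xi_{u,y}$. Every other action has loss one.

For $0\le l\le L+1$, put $p_l=\eta^{-l}/R\le r/R\le1$. Independently of the bits and of training, draw a level $l$ uniformly from $[L]$ and declare each column *open* independently with probability $p_l$. Define the fees as follows.

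1. A paid source used by no cell of an open column has fee one.
2. Each remaining handle has fee zero if it belongs to a cell with bit one in an open column, and fee $\eta$ otherwise.
3. All other fee coordinates are zero.

The fees can only decrease when a column is opened or a bit is changed from zero to one.

**The benchmark has small cost.** With probability at most $e^{-1/\eta}\le\eta$, no column is open. Every policy then costs at most three. Otherwise, choose an open column uniformly. It is uniform on $[R]$ and independent of the bits. Its policy has expected loss $\eta$ and fee at most $\eta$ on cells, and cost one on missing positions. Therefore
$$
\mathbb E\min_{\pi\in\mathcal H}\mathcal E_f(\pi)\le3\eta+2\eta+\theta\le6\eta.\tag{7}
$$

**Training rarely reaches the relevant cells.** Let $u$ be the test input. Call it *exceptional* if some open column has a missing position, or a cell observed during training, in row $u$. In the expert layout, also call it exceptional if two open columns are congruent modulo $B$.

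A uniform row has at most $\theta R+Q/n\le2\theta R$ missing or observed positions in expectation. The open columns are independent of $\mathcal T$ and $u$. There are at most $R^2/B$ congruent pairs of distinct columns. A union bound gives
$$
\Pr(u\text{ is exceptional})\le2\theta r+r^2/B\le3\eta.\tag{8}
$$

Suppose $u$ is not exceptional and the selected action costs less than one. Its loss is zero, so it equals $a(u,y)$ for a cell with $\xi_{u,y}=0$. Its source is used by an open column. By (L2), that column is $y$, so the cell is unobserved. By (L1) and (L3), no other cell of an open column shares its handle. The action's fee is therefore exactly $\eta$.

It remains to bound the probability of the following event $A$: the decoder selects, at fee $\eta$, the action of an unobserved cell of row $u$ in an open column.

**Coupling the levels.** Condition on $u$, on $\mathcal T$, and on all bits except the unobserved bits of row $u$. This fixes $v(u)$. The remaining bits are still independent $\operatorname{Ber}(\eta)$ variables, because the likelihood of a transcript depends only on the bits it reveals.

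Draw independent uniform variables $U_y\in[0,1]$. For each $l\in[L+1]$, form a configuration as follows:

- column $y$ is open when $U_y\le p_l$;
- an unobserved cell $(u,y)$ in an open column has bit one when $U_y\le p_{l-1}$.

Since $p_{l-1}/p_l=\eta$, this gives the correct conditional law of the open columns and their bits at level $l$. Bits in closed columns affect neither the fees nor $A$. Let $f^l$ be the resulting fee vector, and let $A_l$ be the event $A$ in this configuration.

Both the set of open columns and the set of open cells with bit one grow with $l$. Thus $f^1\ge f^2\ge\dots\ge f^{L+1}$ coordinatewise. Define
$$\Psi_l=\min_{i\in\Pi}\{v_i(u)+f^l_i\}.$$
This sequence is nonincreasing. All action fees lie in $[0,2]$, so $\Psi_1-\Psi_{L+1}\le2$.

If $A_l$ occurs, the selected cell has $U_y\le p_l$. At level $l+1$, that cell has bit one, and its action's fee falls from $\eta$ to zero. Hence $\Psi_{l+1}\le\Psi_l-\eta$. It follows that $\sum_{l=1}^L\mathbf 1_{A_l}\le2/\eta$. Averaging over the level and removing the conditioning gives
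$$\Pr(A)\le\frac{2}{\eta L}\le2\eta.\tag{9}$$

**Fixing the problem.** By (7)–(9), the quantity
$$
\min_{\pi\in\mathcal H}\mathcal E_f(\pi)+\Pr\bigl(D_{\pi_{v,f}(X)}+f_{\pi_{v,f}(X)}<1\,\big|\,\xi,f\bigr)
$$
has expectation at most $11\eta$. Some fixed $(\xi,f)$ makes both nonnegative terms at most $11\eta$. ∎

**Several checkpoints.** The random problem does not depend on the learner. If the learner returns $S$ scores, (8) and (9) apply to each. Bounding their largest success probability by the sum replaces $11\eta$ by $(6+5S)\eta$. This proves the extension stated after Theorem 1.

## C Proof of Theorem 2

Set $\mu=\sigma^2/2$, $h=4\varepsilon$, and $\Delta=3h$. Then $\Delta\le\sigma^2/4$ and $h\le1/48$.

All random losses below are conditionally independent Bernoulli variables with means in $[\mu-\Delta,\mu+\Delta]$. Take $m_i=0$ for these losses and $m_i=D_i$ for deterministic losses. Condition (1) then holds.

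The inequality $\operatorname{KL}(\operatorname{Ber}(a)\Vert\operatorname{Ber}(b))\le(a-b)^2/(b(1-b))$ shows that
$$\kappa=5\Delta^2/\sigma^2=720\,\varepsilon^2/\sigma^2$$
bounds both $\operatorname{KL}(\operatorname{Ber}(\mu\pm\Delta)\Vert\operatorname{Ber}(\mu))$ and $\operatorname{KL}(\operatorname{Ber}(\mu)\Vert\operatorname{Ber}(\mu-\Delta))$.

### C.1 Known fees

Let $d=\lfloor\log M/\log W\rfloor\ge1$, let $X$ be uniform on $[d]$, and set all fees to zero. Draw independent uniform indices $k_u\in[W]$. On input $u$, action $(1,k_u)$ has mean loss $\mu-\Delta$. The other actions $(1,k)$ with $k\in[W]$ have mean loss $\mu$. All remaining losses are one. The benchmark contains all $W^d\le M$ assignments of these $W$ actions to inputs.

Suppose $Q\le dW/(256\kappa)$, and put $s=W/(32\kappa)$. Fix $u$ and the indices at the other inputs. Stop the learner just before it would exceed $s$ acquisitions at input $u$. Let $P_k$ be the law of this stopped run when $k_u=k$. Let $P_0$ be its law when all $W$ means at $u$ equal $\mu$. The chain rule gives
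$$\sum_{k=1}^W\operatorname{KL}(P_0\Vert P_k)\le s\kappa.$$

Let $A_k$ be the event that the run finishes without being stopped and selects $(1,k)$ at $u$. These events are disjoint, so Pinsker's and Jensen's inequalities give
$$
\frac1W\sum_kP_k(A_k)\le\frac1W+\sqrt{\frac{s\kappa}{2W}}\le\frac58 .
$$
Averaged over $u$ and all the indices, the stopping probability is at most $Q/(ds)\le1/8$. The learner therefore misses the best action with average probability at least $1/4$. Its expected regret is at least $\Delta/4>\varepsilon$ on some instance. This proves (a).

### C.2 Posted fees

Use either layout, with $\theta=1/104$ or $B=1$. Give each cell an independent uniform sign $\xi_{u,y}\in\{-1,1\}$. On input $u$, action $a(u,y)$ has mean loss $\mu+\Delta\xi_{u,y}$. Action $(1,0)$ has deterministic loss $\mu+1/4$. All other losses are one.

**Three fee vectors.** Fix a column $y$. Start with fee $1/4$ for every expert and every source used by that column, and fee one for all other paid sources. Change the handles of column $y$ in three ways:

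- in $f^-$, subtract $h$ from each handle;
- in $f^+$, add $h$ to each handle;
- in $f^\star$, add $-h\xi_{u,y}$ to the handle of $(u,y)$.

These are well defined by (L1) and belong to $\mathcal F$. Action $(1,0)$ costs $c_0=\mu+1/2\le5/8$ under all three. We compare the decoder with $\pi_y$ at $f^-$, and with $\pi_0$ at $f^+$ and $f^\star$.

**Adding the three regrets.** Suppose $(u,y)\in G$, and write $\xi=\xi_{u,y}$. By (L2), every action other than $a(u,y)$ and $(1,0)$ costs at least one. Those two actions have expected cost at most $c_0+4h<1$. The decoder's expected cost is therefore at least that of whichever of the two it ranks first.

Let $z^\pm\in\{0,1\}$ indicate that $a(u,y)$ is ranked ahead of $(1,0)$ at $f^\pm$. Both are functions of $\mathcal T$. At $f^\star$, the corresponding indicator equals $z^-$ if $\xi=1$ and $z^+$ if $\xi=-1$. The three conditional regrets are thus at least
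$$
h(1-z^-)(1-3\xi),\qquad hz^+(1+3\xi),\qquad h\bigl[z^-(1+\xi)-z^+(1-\xi)\bigr].
$$
Their sum is
$$h\bigl[1+\xi+4\xi(z^-+z^+-1)\bigr].$$
Since $|z^-+z^+-1|\le1$, its expectation is at least
$$
h\bigl[1-4\,\mathbb E|\mathbb E[\xi\mid\mathcal T]|\bigr]\ge h\Bigl[1-4\sqrt{2\,\mathrm I(\xi;\mathcal T)}\Bigr].\tag{10}
$$
Here $\mathrm I$ is mutual information, and the last step is Pinsker's inequality.

If $(u,y)$ is missing, both comparison policies cost $c_0$, and every action has expected cost at least $c_0-4h$. The three conditional regrets then sum to at least $-12h$.

**Counting information.** Each acquisition concerns at most one cell. Compare the transcript with its law when every cell has mean $\mu$. Independence of the signs and the chain rule give
$$
\sum_{(u,y)\in G}\mathrm I(\xi_{u,y};\mathcal T)\le \mathrm I\bigl((\xi_{u,y})_{(u,y)\in G};\mathcal T\bigr)\le\kappa Q.
$$
For fixed signs, all three fee vectors are deterministic. An $\varepsilon$-accurate learner therefore has expected regret at most $\varepsilon$ at each. Averaging over signs, rows, and columns, and applying Jensen's inequality to (10), we obtain
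$$
3\varepsilon\ge h\Bigl[1-13\theta-4\sqrt{2\kappa Q/(nR)}\Bigr].
$$
With $h=4\varepsilon$ and $13\theta=1/8$, this gives $Q\ge nR/(2048\kappa)$.

Equations (5) and (6) now give the terms $WK^{1-\zeta}$ for large $K$ and $WJ$ for $J\ge2$. When $K$ is bounded in terms of $\zeta$, or $J=1$, the corresponding term follows from (a), since $\log M/\log W\ge1$. The largest of the three lower bounds is at least their average. This proves (b). ∎

## D Proofs of the Upper Bounds

### D.1 The common estimate

Repeat policies if necessary so that $\mathcal H$ has $M$ members. Put $\Lambda=\log|\Omega|$ and choose
$$
Q=\frac{1024\,\sigma^2W\Lambda}{\varepsilon^2},\qquad
T\ge\max\Bigl\{Q,\frac{1024\Lambda}{\varepsilon^2}\Bigr\},\qquad\rho=\frac QT,
$$
$$
V=8+\frac{8\sigma^2W}{\rho},\qquad\alpha=\frac{\varepsilon}{8V}.
$$
Algorithm 1 then has budget $Q$. These choices give $T\ge64V\Lambda/\varepsilon^2$, so
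$$\alpha V=\varepsilon/8,\qquad\Lambda/(\alpha T)\le\varepsilon/8.\tag{11}$$

Let $\mathbb E_t$ condition on the rounds before $t$. The estimate $\widehat D_t$ is unbiased, so
$$G_t(\omega):=\mathbb E_t\widehat G_t(\omega)=\mathbb E_t\langle g_{t,\omega}(X),D-v_t(X)\rangle,$$
where $(X,D)$ is a new record.

**Lemma D.1.** *If $\varepsilon\le\sigma^2$, then $\mathbb E\max_{\omega}\frac1T\sum_tG_t(\omega)\le\varepsilon/2$.*

*Proof.* **The weighted test is nonpositive.** The gradient of (3) at its maximizer is $\tau^{-1}\sum_\omega w_t(\omega)g_{t,\omega}(x)$. Every loss vector lies in the feasible cube. First-order optimality therefore gives
$$\sum_\omega w_t(\omega)G_t(\omega)\le0.\tag{12}$$

**Moment bounds.** Write $g=g_{t,\omega}(X_t)$, so $\|g\|_1\le2$, and put $Z_k=\sum_jg_{j,k}(D_{j,k}-m_{j,k})$. Then
$$\widehat G_t(\omega)=\langle g,m-v_t(X_t)\rangle+\sum_k\frac{I_k}{\rho_k}Z_k,$$
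where the sum is over the paid sources in $\Pi_{X_t}$. The first term has absolute value at most two.

Given the past and $X_t$, Minkowski's inequality and (1) bound the second moment of $Z_k$ by $\sigma^2(\sum_j|g_{j,k}|)^2$. At most one $I_k$ is nonzero, so the sum has second moment at most $4\sigma^2W/\rho$. Consequently,
$$\mathbb E_t\widehat G_t(\omega)^2\le V,\qquad \alpha|\widehat G_t(\omega)|\le\alpha(2+2W/\rho)\le1.$$
The last inequality uses $\varepsilon\le\sigma^2$.

**Exponential weights.** Let $S_t=\sum_\omega\exp(\alpha\sum_{s\le t}\widehat G_s(\omega))$. Using $e^z\le1+z+z^2$ for $|z|\le1$, together with (12), gives $\mathbb E_tS_t\le e^{\alpha^2V}S_{t-1}$. Jensen's inequality yields
$$\mathbb E\max_\omega\sum_t\widehat G_t(\omega)\le\Lambda/\alpha+\alpha VT.$$
For each fixed test, the same elementary inequality gives
$$\mathbb E_te^{\alpha(G_t-\widehat G_t)}\le e^{\alpha G_t}(1-\alpha G_t+\alpha^2V)\le e^{\alpha^2V}.$$
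Iterating, summing over tests, and applying Jensen's inequality gives
$$\mathbb E\max_\omega\sum_t\bigl(G_t(\omega)-\widehat G_t(\omega)\bigr)\le\Lambda/\alpha+\alpha VT.\tag{13}$$
Add the two bounds and use (11). ∎

We also need two softmax inequalities. For $i\in\Pi_x$,
$$
\langle q_x(z)-\mathbf e_i,z\rangle\le\tau\log N=\varepsilon/4,\qquad
\|q_x(z)-q_x(z')\|_1\le\|z-z'\|_\infty/\tau.\tag{14}
$$
The first holds because $q_x(z)$ minimizes $\langle q,z\rangle$ minus $\tau$ times the entropy of $q$. For the second, the derivative in direction $b$ has $\ell_1$ norm $\tau^{-1}\sum_iq_i|b_i-\langle q,b\rangle|\le\|b\|_\infty/\tau$.

Finally, condition on training and on the returned round $t$. By the Gumbel-max identity, the decoder with any fee vector $f'\in\mathcal F$ independent of $\Gamma$ selects an action with law $q_x(v_t(x)+f')$.

### D.2 Proof of Theorem 3

Let $\mathcal F_0$ be an $(\varepsilon\tau/4)$-net of the permitted fee vectors in the maximum norm. A coordinate grid gives
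$$\log|\mathcal F_0|=O\bigl((J+K)\log(\log N/\varepsilon)\bigr).$$
For a line segment, the factor $J+K$ is replaced by one. Take $\Omega=\mathcal H\times\mathcal F_0$, with the fee of each test held fixed.

Fix $f$ and $\pi\in\mathcal H$. Let $f'$ be a nearest net point, $\omega=(\pi,f')$, and $q=q_x(v_t(x)+f)$. Since $\|D-v_t(x)\|_\infty\le1$, the two inequalities in (14) give
$$
\begin{aligned}
\langle q-\mathbf e_{\pi(x)},D+f\rangle
&=\langle q-\mathbf e_{\pi(x)},v_t(x)+f\rangle+\langle q-\mathbf e_{\pi(x)},D-v_t(x)\rangle\\
&\le\varepsilon/4+\varepsilon/4+\langle g_{t,\omega}(x),D-v_t(x)\rangle .
\end{aligned}
$$
Average over a new record, the returned round, and training. Lemma D.1 gives expected regret at most $\varepsilon$. Substituting $\Lambda=\log M+\log|\mathcal F_0|$ gives the budget. ∎

### D.3 Proof of Theorem 4

Take $\Omega=\mathcal H$. Let $T$ be the smallest integer that satisfies the conditions of D.1 and $T\ge64(J+K)/\varepsilon^2$.

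**Shadow fees match each policy.** Start each $f_{1,\pi}$ at zero. Apply the update (4) on $[0,1]^{J+K}$ with step size $s=\sqrt{(J+K)/(4T)}$.

The gradient consists of the expert marginals and paid-source marginals of $g_{t,\pi}(X_t)$. A difference of two probability vectors has squared Euclidean norm at most two, so the gradient has squared norm at most four. The cube has squared diameter $J+K$. Telescoping squared distances, as in Zinkevich (2003), gives for every $f\in\mathcal F$
$$
\sum_t\langle g_{t,\pi}(X_t),f-f_{t,\pi}\rangle\le\frac{J+K}{2s}+2sT=2\sqrt{(J+K)T}\le\frac{\varepsilon T}4.\tag{15}
$$

Fix $f$ and $\pi$, and write $g=g_{t,\pi}(X)$. Decompose
$$
\langle g,D+f\rangle=\langle g,v_t(X)+f_{t,\pi}\rangle+\langle g,D-v_t(X)\rangle+\langle g,f-f_{t,\pi}\rangle.
$$
Take expectations and average over rounds. The first term is at most $\varepsilon/4$ by (14). The second is at most $\varepsilon/2$ by Lemma D.1. The third is at most $\varepsilon/4$ by (15), because $X_t$ is independent of the earlier rounds. Therefore
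$$
\mathbb E\,\mathcal E_f(\pi_{v,f_{t,\pi}})\le\mathcal E_f(\pi)+\varepsilon.\tag{16}
$$

**Selecting the policy.** Draw $T$ further independent records with the same acquisition rule. Define
$$
\widehat{\mathcal E}_f(\pi)=\frac1T\sum_{t=1}^T\bigl(\widehat D'_{t,\pi(X'_t)}+f_{\pi(X'_t)}\bigr),
$$
and let $\widehat\pi(f)$ minimize this estimate over $\mathcal H$. It can be computed after training from each policy's estimated task loss and usage frequencies.

Each summand is unbiased. Its absolute value is at most $3+W/\rho\le1/\alpha$, and its second moment is at most $18+2\sigma^2W/\rho\le3V$. The argument for (13), with $3V$ in place of $V$, gives
$$
\mathbb E\max_{\pi\in\mathcal H}\bigl(\mathcal E_f(\pi)-\widehat{\mathcal E}_f(\pi)\bigr)\le\frac{\Lambda}{\alpha T}+3\alpha V\le\frac\varepsilon2.
$$
The estimate for the best policy is unbiased, so $\mathbb E\operatorname{Reg}_f(\widehat\pi(f))\le\varepsilon/2$.

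**Combining the two samples.** The selected policy is independent of Algorithm 1. We may therefore apply (16) conditionally with $\pi=\widehat\pi(f)$. The decoder with $\phi(f)=f_{t,\widehat\pi(f)}$ has expected regret at most $3\varepsilon/2$. It uses budget $2Q$ and $2T$ records. Replacing $\varepsilon$ by $2\varepsilon/3$ proves the theorem. ∎
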